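# The Worst-Case Error of Bregman PDMM on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman parallel direction method of multipliers (PDMM) brings the vertices of a graph into agreement by two mechanisms, mirror averaging and Lagrange multipliers. We ask how much is gained by using both. For Lipschitz convex losses on the probability simplex in $\mathbb R^n$, we determine the worst-case error of the entropic and Euclidean methods up to absolute constants, for every averaging matrix and every number of iterations. The graph enters through a single quantity, which the spectral gap does not determine. We deduce that entropic Bregman PDMM can be faster than both PDMM and multiplier-free mirror averaging by a factor of $n^{1/6}$, up to logarithms. No graph and no permutation-invariant mirror map gives more. In the limit of high accuracy, no mirror map of any kind improves on PDMM by more than a constant factor, and the entropy is slower by a factor of $\sqrt{\ln n}$.

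## I. Introduction

In distributed optimization, the $m$ vertices of a connected graph cooperate to solve

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Vertex $i$ knows only the convex function $f_i$ and communicates only with its neighbors. Throughout this paper, $\mathcal X$ is the probability simplex in $\mathbb R^n$.

PDMM [2] solves (1) by averaging neighboring iterates with a matrix $P$, taking a proximal step, and accumulating the disagreement in a multiplier. Following Bregman ADMM [3], Yu, Açıkmeşe and Mesbahi [1] replaced its quadratic terms by a Bregman divergence and its averaging step by *mirror averaging*. They report an improvement of order $n/\ln n$ for the entropy, and recommend maximizing the spectral gap of $P$. Their analysis bounds two quantities separately: the sum of the losses at the different local iterates, and a consensus residual. It therefore leaves open how the methods compare on (1) itself, and whether mirror averaging and multipliers are ever needed together.

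Network dependence is usually described by spectral bounds, as for dual averaging [4] and distributed ADMM [5]. Lower bounds are known for dual averaging at the worst vertex and fixed accuracy [4], and for black-box methods in Euclidean geometry on the worst graph with a given gap [6]. Performance estimation computes worst cases of Euclidean methods numerically [7]. In stochastic learning, the gap is known to be a poor predictor of performance [8]. A recent analysis of averaging in the mirror space gives upper bounds for relatively smooth losses [9]. We know of no earlier matching bounds for Bregman PDMM on any graph.

In this paper, we prove that the worst-case error of entropic Bregman PDMM, with penalty $\rho$ and dual step size $\tau\le\rho$, is within absolute constants of

$$\min\Big\{1,\frac{\rho\ln n}{T}\Big\}+\max_{\xi\in\{\pm1\}^m}\frac1m\,\xi^\top\Big[\Big(I+\rho L+\frac{\tau T}{n}L^2\Big)^{-1}-\frac{\mathbf 1\mathbf 1^\top}{m}\Big]\xi ,$$

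where $L=I-P$ and $T$ is the number of iterations. Mirror averaging contributes the term in $L$, and the multipliers contribute the term in $L^2$. The two can handle different parts of the spectrum, which is why their combination can beat each of them. We also prove the corresponding formula for PDMM, and lower bounds for other mirror maps.

§II fixes notation. §III states the algorithm and the graph inequality behind the upper bound. §IV contains the main results, §V evaluates them on examples, and §VI concludes. Proofs are in the Appendix.

## II. Preliminaries and Background

### A. Notation

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ denotes an absolute constant. Let $o=\mathbf 1_n/n$ and $\Pi=\mathbf 1_m\mathbf 1_m^\top/m$. The $k$-th coordinate of $x\in\mathbb R^n$ is $x[k]$. Roots, squares and logarithms of vectors are taken entrywise.

For an array $w=(w_1,\dots,w_m)$ of scalars or vectors and a matrix $M\in\mathbb R^{m\times m}$, write

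$$\mathbb E\,w_i=\frac1m\sum_iw_i,\qquad (Mw)_i=\sum_jM_{ij}w_j,\qquad [w]_M=\mathbb E\langle w_i,(Mw)_i\rangle .$$

The symbol $\overline{\mathbb E}$ averages over both $i$ and the iterations $t=1,\dots,T$.

### B. Subgradients

We write $\partial f(x)$ for the subdifferential of $f$ at $x$. The normal cone $N_{\mathcal X}(x)$ consists of all $q$ with $\langle q,x-z\rangle\ge0$ for every $z\in\mathcal X$. If $x$ has positive coordinates, it consists of the multiples of $\mathbf 1_n$.

### C. Mirror maps and Bregman divergence

As in [1], a *mirror map* $\phi$ is a differentiable, strictly convex function on an open convex set $\mathcal D$, whose gradient is onto and diverges at the boundary. We require $\mathcal X\subseteq\overline{\mathcal D}$ and $\mathcal X\cap\mathcal D\neq\emptyset$, so that $\mathcal D$ contains the relative interior of $\mathcal X$. We call $\phi$ *symmetric* if it is invariant under permutations of the coordinates.

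The divergence $B_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$ satisfies

$$\langle\nabla\phi(x')-\nabla\phi(x),x-z\rangle=B_\phi(z,x')-B_\phi(z,x)-B_\phi(x,x').\tag{2}$$

On $\mathcal X$, the negative entropy induces the Kullback–Leibler divergence. We use the standard bounds

$$\mathrm{KL}(x,x')\ge\tfrac12\|x-x'\|_1^2\ge\|x-x'\|_2^2,\qquad \mathrm{KL}(x,x')\ge\|\sqrt x-\sqrt{x'}\|_2^2 .\tag{3}$$

### D. Graphs and distributed optimization

The graph is represented by a symmetric, stochastic, irreducible and positive semidefinite matrix $P$. The eigenvalues of $L=I-P$ lie in $[0,1]$, and the smallest nonzero one is the spectral gap $\gamma$. For $b\ge0$, the matrix $(I+bL)^{-1}$ is a mixture of powers of $P$, hence symmetric and stochastic.

We have $[w]_L=\frac1{2m}\sum_{i,j}P_{ij}\|w_i-w_j\|_2^2$. Moreover, as in [1, Lemma 3], all arrays $y,w$ satisfy

$$\frac1m\sum_{i,j}P_{ij}\|y_i-w_j\|_2^2\ \ge\ [w]_{I-P^2}\ \ge\ [w]_L\ \ge\ [w]_{L^2},\tag{4}$$

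because the left side is minimized at $y=Pw$.

## III. Bregman PDMM and Its Dependence on the Graph

### A. The algorithm

We absorb the penalty $\rho$ into $\phi$. We use the initialization of [1, Corollary 1] and, as in the experiments of [1], omit the optional proximal terms.

**Algorithm 1 (Bregman PDMM [1]).** Set $x_i^0=o$ and $\nu_i^0=0$. For $t=0,1,\dots$, every vertex computes

$$\begin{aligned}
y_i^t&=\operatorname*{argmin}_{y\in\mathcal X}\ \sum_jP_{ij}B_\phi(y,x_j^t),\\
x_i^{t+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ f_i(x)+\langle x,(L\nu^t)_i\rangle+B_\phi(x,y_i^t),\\
\nu_i^{t+1}&=\nu_i^t+\tau(Lx^{t+1})_i .
\end{aligned}\tag{5}$$

The pair $(\phi,\tau)$ is *admissible* if $\tau\ge0$ and $B_\phi(x,x')\ge\frac\tau2\|x-x'\|_2^2$ on $\mathcal X\cap\mathcal D$. Every choice allowed by the step size rule of [1] is admissible. By (3), so is every member of the family

$$\phi(x)=\alpha\sum_kx[k]\ln x[k]+\frac\beta2\|x\|_2^2,\qquad 0\le\beta\le\tau\le\alpha+\beta,\quad \alpha+\beta>0 .\tag{6}$$

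This family contains the three methods that we compare:

- *entropic Bregman PDMM*, where $\beta=0$;
- *PDMM*, where $\alpha=0$;
- the *multiplier-free method*, where $\beta=\tau=0$.

### B. A Poincaré inequality on the simplex

For $a,\kappa\ge0$, define

$$\Gamma(a,\kappa)=\max_{\xi\in\{\pm1\}^m}[\xi]_{(I+aL+\kappa L^2)^{-1}-\Pi},\qquad K=\max_{\xi\in\{\pm1\}^m}\frac{\|L^\dagger\xi\|_2}{\sqrt m},\tag{7}$$

where $L^\dagger$ is the pseudoinverse. The matrix in $\Gamma$ is positive semidefinite, so semidefinite programming computes $\Gamma$ within a factor of $\pi/2$ [10].

Comparing eigenvalues shows that $\Gamma\le1$, that $\Gamma$ is nonincreasing in both arguments, and that for $c\ge1$,

$$\Gamma(ca,c\kappa)\ge\frac{\Gamma(a,\kappa)}c,\qquad \Gamma(a+\sqrt\kappa,\kappa)\ge\frac23\Gamma(a,\kappa),\qquad \kappa\,\Gamma(a,\kappa)\le K^2 .\tag{8}$$

For fixed $a$, we also have $\kappa\,\Gamma(a,\kappa)\to K^2$ as $\kappa\to\infty$.

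The next lemma bounds the disagreement between vertices by two energies. Mirror averaging controls the first, and the multipliers control the second.

**Lemma 1.** *For all $x_1,\dots,x_m\in\mathcal X$ and $a,\kappa\ge0$,*

$$\frac1{m^2}\sum_{i,j}\|x_i-x_j\|_1\ \le\ \frac a2[\sqrt x]_L+\frac{n\kappa}2[x]_{L^2}+C\,\Gamma(a,\kappa).\tag{9}$$

## IV. Convergence

The following assumption is in force for the rest of the paper.

**Assumption 1.**

- (a) Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz in $\|\cdot\|_1$, and $n\ge3$.
- (b) The pair $(\phi,\tau)$ is admissible.
- (c) The matrix $P$ is as in §II-D, and $m\ge2$.

Let $\bar x_i=\frac1T\sum_{t=1}^Tx_i^t$, let $\tilde x=\mathbb E\,\bar x_i$, and let $F^\star=\min_{\mathcal X}F$. The *worst-case error* is

$$E_T=\sup_{f_1,\dots,f_m}\big(F(\tilde x)-F^\star\big).$$

The optimality conditions of (5) provide $g_i^t\in\partial f_i(x_i^t)$, $q_i^t\in N_{\mathcal X}(x_i^t)$ and $p_i^t\in N_{\mathcal X}(y_i^t)$, with $p_i^0=0$, such that

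$$\begin{aligned}
\nabla\phi(y_i^t)&=\sum_jP_{ij}\nabla\phi(x_j^t)-p_i^t,\\
\nabla\phi(x_i^t)&=\nabla\phi(y_i^{t-1})-g_i^t-(L\nu^{t-1})_i-q_i^t .
\end{aligned}\tag{10}$$

Both of our bounds start from the Lyapunov argument of [1], in which we retain the following nonnegative terms. For $z\in\mathcal X$, let

$$r_i^t=\langle q_i^t,x_i^t-z\rangle+\langle p_i^t,y_i^t-z\rangle,\qquad d^t=\frac1m\sum_{i,j}P_{ij}\Big(B_\phi(y_i^t,x_j^t)-\frac\tau2\|y_i^t-x_j^t\|_2^2\Big).$$

**Lemma 2.** *For every $z\in\mathcal X\cap\mathcal D$ and $N\ge1$,*

$$\sum_{t=1}^N\Big(\mathbb E\big(f_i(x_i^t)-f_i(z)+r_i^t\big)+d^t\Big)+\frac\tau2\,[x^1+\dots+x^N]_{L^2}\ \le\ B_\phi(z,o).\tag{11}$$

Our main result determines the error throughout the family (6).

**Theorem 1.** *For every $P$, $n$ and $T\ge1$, and all parameters in (6),*

$$E_T\ \asymp\ \min\Big\{1,\frac{\alpha\ln n+\beta}{T}\Big\}+\Gamma\Big(\alpha,\frac{\tau T}n\Big).\tag{12}$$

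*The same holds if $F(\tilde x)$ is replaced by $\mathbb E\,F(\bar x_i)$ in the definition of $E_T$.*

The upper bound combines Lemmas 1 and 2. For the lower bound, some vertices pull away from the minimizer along a direction that is spread over all $n$ coordinates. If the error is small, (11) keeps the iterates close to the minimizer on average and limits the size of the multipliers. In the chosen direction, (10) is a heat equation on the graph. Testing it against a suitable function shows that the pull can be balanced only when $\Gamma$ is small.

This argument needs no smoothness of $\phi$ beyond differentiability, so it also limits what other mirror maps can do.

**Theorem 2.**

*(a) If $\phi$ is symmetric and $E_T\le\varepsilon$, then*

$$\Gamma\big(\varepsilon T,\ \varepsilon T^2/n\big)\lesssim\varepsilon .\tag{13}$$

*(b) Fix $P$ and $n$. With the infimum taken over all admissible pairs, symmetric or not,*

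$$\liminf_{T\to\infty}\ T\inf_{(\phi,\tau)}E_T\ \gtrsim\ \sqrt n\,K .\tag{14}$$

Our first corollary identifies the constant in the $1/T$ rate.

**Corollary 1.** *Fix $P$ and $n$, and tune each method to the horizon $T$. For all large $T$, the worst-case error of PDMM is of order $\sqrt n\,K/T$, and that of entropic Bregman PDMM is of order $\sqrt{n\ln n}\,K/T$. Hence PDMM is asymptotically optimal among all admissible pairs, up to an absolute constant.*

The second bounds the gain at every accuracy.

**Corollary 2.** *Suppose that an admissible pair with symmetric $\phi$ has $E_T\le\varepsilon$. Then, with the same $P$ and suitable parameters, worst-case error $C\varepsilon$ is reached*

1. *by entropic Bregman PDMM in $\lceil T\ln n\rceil$ iterations;*
2. *by PDMM in $\lceil T\max\{1,\sqrt{n\varepsilon}\}\rceil$ iterations;*
3. *by the multiplier-free method in $\lceil T\ln n\cdot\max\{1,1/(\varepsilon\sqrt n)\}\rceil$ iterations.*

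*In particular, one of the last two methods needs only $O(n^{1/6}(\ln n)^{1/3}\,T)$ iterations.*

**Remark 1.** Up to a constant factor in the accuracy, a symmetric mirror map therefore saves at most a factor of order $\sqrt n$ over PDMM, and at most a constant factor once $\varepsilon\le1/n$. The bounds proved in [1] are not contradicted, since they measure objective and consensus separately. However, the factor $n/\ln n$ does not carry over to the worst-case error in (1).

## V. Examples

### A. Vertex-transitive networks

Suppose that $P$ is invariant under a transitive group of permutations of the vertices. Then

$$\Gamma(a,\kappa)\asymp\frac1{1+a\gamma+\kappa\gamma^2}.$$

The upper bound holds for every $P$. For the lower bound, apply Lemma 3 of the Appendix to the rows of the projector onto the $\gamma$-eigenspace of $L$, which all have the same norm.

By Theorem 1, for $\varepsilon$ below an absolute constant, the numbers of iterations needed have the following orders.

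| Method | Iterations to reach error $\varepsilon$ |
|---|---|
| PDMM | $\sqrt n/(\gamma\varepsilon)$ |
| Multiplier-free method | $\ln n/(\gamma\varepsilon^2)$ |
| Entropic Bregman PDMM | $\min\{\sqrt{n\ln n}/(\gamma\varepsilon),\ \ln n/(\gamma\varepsilon^2)\}$ |

On these networks the spectral gap is the right parameter. Combining the two mechanisms gains at most a constant factor over the better one.

### B. One weakly connected vertex

Let $m\ge3$. Let $M$ be the matrix that replaces the values at vertices $2,\dots,m$ by their mean and leaves vertex $1$ unchanged. For $0<\gamma\le1$, put $P=\gamma\Pi+(1-\gamma)M$, so that $L=(I-M)+\gamma(M-\Pi)$.

The projectors $I-M$ and $M-\Pi$ are mutually orthogonal. Over sign vectors, $\max[\xi]_{I-M}\asymp1$ and $\max[\xi]_{M-\Pi}=4(m-1)/m^2$. Therefore

$$\Gamma(a,\kappa)\asymp\frac1{1+a+\kappa}+\frac1{m(1+a\gamma+\kappa\gamma^2)},\qquad K^2\asymp1+\frac1{m\gamma^2}.\tag{15}$$

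*The exponent $1/6$ is attained.* Fix any $C'\ge1$, on which constants in this example may depend. For large $n$, take

$$\varepsilon=n^{-2/3}\ln n,\qquad \gamma=\sqrt{(\ln n)/n},\qquad m=\lceil c/\varepsilon\rceil .$$

Choose $c$ small enough that, by (12) and (15), $E_T\le C'\varepsilon$ forces $\alpha\gamma+\tau T\gamma^2/n\ge1$.

- Entropic Bregman PDMM with $\alpha=\tau=C_1/\gamma$ and $T=\lceil C_1\alpha\ln n/\varepsilon\rceil$ has $\tau T/n\ge C_1^3/\varepsilon$. For a large constant $C_1$, it reaches error $\varepsilon$ with $T\asymp n^{7/6}/\sqrt{\ln n}$.
- To reach even $C'\varepsilon$, PDMM needs $\tau\lesssim\varepsilon T$ and $\tau T\gamma^2\ge n$. Hence $T\gtrsim n^{4/3}/\ln n$.
- To reach $C'\varepsilon$, the multiplier-free method needs $\alpha\ln n\lesssim\varepsilon T$ and $\alpha\gtrsim1/\varepsilon$. Hence again $T\gtrsim n^{4/3}/\ln n$.

So the combined method beats both by a factor of order at least $n^{1/6}/\sqrt{\ln n}$. The multipliers bring the well-connected vertices into precise agreement, while mirror averaging keeps the remaining vertex close enough.

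*A larger gap can be much slower.* Every $P$ satisfies $1/(\gamma\sqrt m)\le K\le1/\gamma$. For the lower bound, take $\xi$ to be the signs of a $\gamma$-eigenvector. Both ends are attained up to constants. For $m\ge4$ and $\gamma=m^{-1/2}$, the matrix above has $K\asymp1$. The matrix $(1-2\gamma)I+2\gamma\Pi$ has twice the gap but $K\asymp\sqrt m$. By Corollary 1, it is asymptotically slower by a factor of order $\sqrt m$.

## VI. Conclusions

We have determined the worst-case error of Bregman PDMM on the simplex for every averaging matrix. Mirror averaging helps at moderate accuracy, and the multipliers set the constant in the $1/T$ rate. Using both gains a factor of at most $n^{1/6}$ up to logarithms, and this is attained. The quantity to minimize when designing $P$ is $\Gamma$.

Two questions remain open here: whether (13) holds for nonsymmetric mirror maps, and whether $\Gamma$ can be minimized efficiently over $P$ when $\kappa>0$. Our lower bounds concern Algorithm 1 only. They do not cover methods that treat the dual variable in a non-Euclidean way, such as [11], [12].

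## References

[1] Y. Yu, B. Açıkmeşe and M. Mesbahi, "Bregman parallel direction method of multipliers for distributed optimization via mirror averaging," *IEEE Control Systems Letters*, 2018. arXiv:1802.06835.

[2] D. Meng, M. Fazel and M. Mesbahi, "Proximal alternating direction method of multipliers for distributed optimization on weighted graphs," *IEEE CDC*, 2015.

[3] H. Wang and A. Banerjee, "Bregman alternating direction method of multipliers," *NIPS*, 2014.

[4] J. Duchi, A. Agarwal and M. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling," *IEEE Trans. Automatic Control*, 2012.

[5] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," *IEEE Trans. Automatic Control*, 2017.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291.

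[7] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Trans. Automatic Control*, 2023.

[8] T. Vogels, H. Hendrikx and M. Jaggi, "Beyond spectral gap: the role of the topology in decentralized learning," *NeurIPS*, 2022.

[9] J. Qiu, Z. Zeng, L. Mei and J. Zhang, "A new kernel regularity condition for distributed mirror descent: broader coverage and simpler analysis," arXiv:2603.12838.

[10] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, 1998.

[11] A. Jambulapati and K. Tian, "Revisiting area convexity: faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627.

[12] D. Hou and K.-C. Toh, "A logarithmic-dual-update Bregman ADMM for optimal transport," arXiv:2610.08087.

[13] H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem," *J. Analyse Math.*, 1970.

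[14] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, 1996.

[15] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, 1972.

## Appendix

We begin with two facts about graphs. The first is the Gaussian argument behind the little Grothendieck inequality.

**Lemma 3.** *Let $H=I+aL+\kappa L^2$. Every array of vectors with $\mathbb Ew_i=0$ satisfies $(\mathbb E\|w_i\|_2)^2\le\frac\pi2\,\Gamma(a,\kappa)\,[w]_H$.*

*Proof.* For scalar $w$, let $\xi$ be its vector of signs. The Cauchy–Schwarz inequality on $\mathbf 1_m^\perp$ gives
$$\mathbb E|w_i|=\mathbb E\,\xi_iw_i\le\sqrt{[\xi]_{H^{-1}-\Pi}\,[w]_H}.$$
For vectors, apply this to $\langle G,w_i\rangle$ with $G$ standard Gaussian. Then take expectations over $G$ and use Jensen's inequality. ∎

The second makes a function nonnegative while keeping control of its Laplacian. It is a discrete form of the Lewy–Stampacchia argument for obstacle problems [13].

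**Lemma 4.** *Let $h\in\mathbb R^m$ have mean zero. There is $h'\ge0$, vanishing on at least a quarter of the vertices, such that*
$$\mathbb Eh_i'\ge\tfrac14\mathbb E|h_i|,\qquad \|h'\|_\infty\le2\|h\|_\infty,\qquad |Lh'|\le|Lh|+4\,\mathbb E|(Lh)_i|\ \text{ entrywise}.$$

*Proof.* Assume $h\ne0$, so that $c=4\,\mathbb E|(Lh)_i|>0$. Let $\mu$ be a median of $h$, and put $g=(h-\mu)_+$. We have $\mathbb E|h_i|\le2\,\mathbb E|h_i-\mu|$. After replacing $(h,\mu)$ by $(-h,-\mu)$ if necessary, we may therefore assume $\mathbb Eg_i\ge\frac14\mathbb E|h_i|$.

Note that $Lg\le|Lh|$. Indeed, $(Lg)_i\le0$ where $g_i=0$, and $(Lg)_i\le(Lh)_i$ elsewhere.

Let $h'$ minimize $\mathbb Eh_i'$ subject to $g\le h'\le\max_ig_i$ and $Lh'\ge-c$. The constant $\max_ig_i$ is feasible.

- If $h_i'>g_i$, then $(Lh')_i=-c$. Otherwise we could lower $h_i'$, which does not decrease any other entry of $Lh'$.
- If $h_i'=g_i$, then $(Lh')_i\le(Lg)_i\le|(Lh)_i|$.

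This proves the bound on $|Lh'|$. If $s$ is the fraction of vertices with $h_i'>g_i$, it also gives $0=\mathbb E(Lh')_i\le c/4-cs$, so $s\le1/4$. Since $g$ vanishes on at least half of the vertices, $h'$ vanishes on at least a quarter. ∎

### A. Lemma 1

Let $\sigma$ be the left side of (9). We may assume
$$a[\sqrt x]_L\le2\sigma,\qquad n\kappa[x]_{L^2}\le2\sigma,$$
since otherwise (9) is immediate. We show that then $\sigma\lesssim\Gamma(a,\kappa)$.

Put $\psi_i=\sqrt{x_i+o}$. Then $\|\psi_i\|_2=\sqrt2$ and $[\psi]_L\le[\sqrt x]_L$. Since $\|\psi_i-\psi_j\|_2^2\le\|x_i-x_j\|_1$, we also have $[\psi]_{I-\Pi}\le\sigma/2$.

*Step 1: the energy of $\psi$.* Let $\ell_i=\ln(\mathbf 1_n+nx_i)$. For $s,s'\ge0$ we have $|\ln(1+s)-\ln(1+s')|\le\sqrt{|s-s'|}$, so $[\ell]_{I-\Pi}\le n\sigma/2$. The inequality $4(\sqrt s-\sqrt{s'})^2\le(s-s')(\ln s-\ln s')$, familiar from [14], gives
$$4[\psi]_L\le\mathbb E\langle(Lx)_i,\ell_i\rangle\le\sqrt{[x]_{L^2}\,[\ell]_{I-\Pi}} .$$
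Hence $\sqrt\kappa\,[\psi]_L\le\sigma/4$. With $a'=\max\{a,\sqrt\kappa\}$, we obtain $a'[\psi]_L\le2\sigma$.

*Step 2: splitting the spectrum.* Let $b=\kappa/(16a')$, or $b=0$ if $\kappa=0$. Then $b^2\le\kappa$, $a'b\le\kappa$ and $b\le a'/16$. Put
$$S=(I+bL)^{-1},\qquad H=I+a'L+\kappa L^2,\qquad \Gamma'=\Gamma(a',\kappa)\le\Gamma(a,\kappa).$$
Checking each eigenvalue gives
$$(I-S)^2H\preceq3\kappa L^2,\qquad S^2H\preceq I+17a'L,\qquad I-S^2\preceq2bL .$$

Decompose
$$x_i+o=((I-S)x)_i+J_i+(S\psi)_i^2,\qquad J_i=(S(\psi^2))_i-(S\psi)_i^2 .$$

For the first term, $[(I-S)x]_H\le6\sigma/n$. Lemma 3 and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ give
$$\mathbb E\|((I-S)x)_i\|_1\lesssim\sqrt{\Gamma'\sigma}.$$

For the second, $J_i\ge0$ because $S$ is stochastic. Hence
$$\mathbb E\|J_i\|_1=[\psi]_{I-S^2}\le2b[\psi]_L\le\sigma/4.$$

For the third, let $w=(S-\Pi)\psi$. Then $[w]_H\le[\psi]_{I-\Pi}+17a'[\psi]_L\le35\sigma$, so Lemma 3 gives $\mathbb E\|w_i\|_2\lesssim\sqrt{\Gamma'\sigma}$. By the Cauchy–Schwarz inequality,
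$$\|(S\psi)_i^2-(S\psi)_j^2\|_1\le2\sqrt2\,\|w_i-w_j\|_2.$$

The triangle inequality now yields $\sigma\le C\sqrt{\Gamma'\sigma}+\sigma/2$, so $\sigma\lesssim\Gamma'$. ∎

### B. Lemma 2

By (10) and (2),

$$\langle g_i^t+(L\nu^{t-1})_i+q_i^t,\,x_i^t-z\rangle\le B_\phi(z,y_i^{t-1})-B_\phi(z,x_i^t),\tag{16}$$

$$\mathbb E\langle p_i^t,y_i^t-z\rangle=\mathbb E\big(B_\phi(z,x_i^t)-B_\phi(z,y_i^t)\big)-\frac1m\sum_{i,j}P_{ij}B_\phi(y_i^t,x_j^t).$$

Let $s^t=x^1+\dots+x^t$, so that $\nu^t=\tau Ls^t$. Then
$$\mathbb E\langle(L\nu^{t-1})_i,x_i^t-z\rangle=\frac\tau2\big([s^t]_{L^2}-[s^{t-1}]_{L^2}-[x^t]_{L^2}\big).$$

Average (16) over $i$ and combine it with these two identities. Use $f_i(x_i^t)-f_i(z)\le\langle g_i^t,x_i^t-z\rangle$, and bound $[x^t]_{L^2}$ by (4). Summing over $t$ gives (11), since $y_i^0=o$. ∎

### C. Lemmas for the lower bounds

In this subsection we suppose that $E_T\le\varepsilon$, where $\varepsilon>0$. When all losses are equal, all vertices agree, $y^t=x^t$ and $\nu^t=0$. We then drop the vertex index.

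**Lemma 5.** *If $\varepsilon\le1/8$, then $\tau\le64\varepsilon T$. In the family (6), also $\alpha\ln n\le8\varepsilon T$.*

*Proof.* Give every vertex the loss $-8\varepsilon\,x[1]$. Since the error is at most $\varepsilon$, some $t\le T$ has $x^t[1]\ge7/8$, and so $\|x^t-o\|_2\ge1/2$. Summing (16) with $z=o$ gives $B_\phi(o,x^t)\le8\varepsilon T$. Admissibility proves the first claim.

In (6) with $\alpha>0$, the iterates are positive, so (10) gives
$$\alpha\ln\frac{x^t[1]}{x^t[2]}+\beta\big(x^t[1]-x^t[2]\big)=8\varepsilon t .$$
By symmetry, $x^t[2]\le1/(8(n-1))$. The ratio is therefore at least $n$, which proves the second claim. ∎

Let $k=\lfloor n/2\rfloor$, let $v$ be the indicator vector of the first $k$ coordinates, and put
$$u=\frac vk-\frac{\mathbf 1_n-v}{n-k}.$$
Then $\langle v,u\rangle=1$, $\|u\|_1=2$, $\|u\|_\infty\le3/n$ and $\|u\|_2^2\le6/n$. We treat two cases together.

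- *Symmetric case:* $\phi$ is symmetric, $W=\mathbb Ru$ and $\varrho=1/4$.
- *General case:* $\phi$ is arbitrary, $W=\mathbf 1_n^\perp$ and $\varrho=1/(2n)$.

In both cases, $w\in W$ and $\|w\|_1\le2\varrho$ imply $\|w\|_\infty\le3/(4n)$. Also, for the losses used below, the iterates $x_i^t$ lie in $o+W$. In the symmetric case, this is because those losses are invariant under the permutations that fix $v$, and the minimizers in (5) are unique.

Given $z\in o+W$ with $z\pm u/8\in\mathcal X$, write
$$\vartheta(x)=\langle\nabla\phi(x)-\nabla\phi(z),u\rangle.$$
For $a>0$ and $D\ge1$, call such a point $z$ *$(a,D)$-regular* if $B_\phi(z,o)\le4\varepsilon T$, $|\vartheta(o)|\le a$, and

$$\min\{|\vartheta(x)|,a\}\le Da\,\|x-z\|_1\quad\text{for all }x\in(o+W)\cap\mathcal X\cap\mathcal D.\tag{17}$$

**Lemma 6.** *If $\varepsilon\le\varrho/2$, there is a point that is $(a,D)$-regular for every $a\ge D\varepsilon T$. Here $D$ is absolute in the symmetric case, and depends only on $n$ in the general case.*

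*Proof.* Let $U$ be the unit $\ell_1$ ball of $W$. Put $R=4\varepsilon T$ and $\Phi(w)=B_\phi(o+w,o)$.

*Step 1: $\Phi\le R$ on $\frac\varrho2U$.* For $z'\in o+\varrho U$, give every vertex the loss $(2\varepsilon/\varrho)\|x-z'\|_1$. A proximal step does not increase this loss, so $x^t\in o+2\varrho U$. In particular $x^t$ is positive, and (10) gives
$$B_\phi(x^t,o)\le\langle\nabla\phi(x^t)-\nabla\phi(o),x^t-o\rangle\le T\cdot\frac{2\varepsilon}\varrho\cdot2\varrho=R .$$
By convexity, $B_\phi(\tilde x,o)\le R$. The error bound gives $\|\tilde x-z'\|_1\le\varrho/2$.

Thus the compact convex set $\mathcal K=\{w\in2\varrho U:\Phi(w)\le R\}$ satisfies $\varrho U\subseteq\mathcal K+\frac\varrho2U$. Comparing support functions gives $\frac\varrho2U\subseteq\mathcal K$.

*Step 2: touching $\Phi$ by a paraboloid.* Let $|\cdot|$ be the smallest multiple of $\|\cdot\|_2$ whose unit ball in $W$ lies in $\frac\varrho2U$. Let $w_0$ maximize $\Phi(w)-4R|w|^2$ over this ball. Comparison with $w=0$ gives $|w_0|\le1/2$.

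Put $z=o+w_0$. Then $B_\phi(z,o)\le R$. Also $z\pm u/8\in\mathcal X$, because $\|w_0\|_\infty\le3/(16n)$. Stationarity at $w_0$ gives $|\vartheta(o)|\le4R|u|$.

For $w\in W$ with $|w|\le1/2$, maximality gives
$$B_\phi(z+w,z)\le\Phi(w_0+w)+\Phi(w_0-w)-2\Phi(w_0)\le8R|w|^2 .$$
For $|w|\le1/4$ and $e=\pm u/|u|$, convexity of $B_\phi(\cdot,z)$ then gives
$$|w|\,\langle\nabla\phi(z+w)-\nabla\phi(z),e\rangle\le B_\phi(z+w+|w|e,z)\le32R|w|^2 .$$
Hence $|\vartheta(z+w)|\le32R|u||w|$.

The norms $|\cdot|$ and $\|\cdot\|_1$ are equivalent on $W$, with constants that are absolute in the symmetric case and depend only on $n$ in the general case. So for a suitable $D$ we have $|\vartheta(o)|\le D\varepsilon T$, and $|\vartheta(x)|\le D\varepsilon T\|x-z\|_1$ whenever $\|x-z\|_1\le1/D$. For all other $x$, (17) is trivial. ∎

**Lemma 7.** *Suppose that an $(a,D)$-regular point $z$ exists, that $a\le T/64$, and that $\tau T/n\le\kappa\le a^2$. Then every $h\in\mathbb R^m$ with mean zero satisfies*

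$$\mathbb E|h_i|\ \lesssim\ D\varepsilon\big(\|h\|_\infty+a\|Lh\|_\infty\big)+\sqrt{\kappa\varepsilon\,[h]_{L^2}} .\tag{18}$$

*Moreover, $\Gamma(a,\kappa)\lesssim D\varepsilon$.*

*Proof.* By Lemma 4, it suffices to prove (18) for every $h\ge0$ that vanishes on at least a quarter of the vertices. Fix such an $h$.

*Step 1: the losses.* Let $c_i=1$ where $h_i>0$, and $c_i=5$ elsewhere. Define the $1$-Lipschitz losses
$$f_i(x)=\tfrac18\big(c_i\|x-z\|_1-3\langle v,x-z\rangle\big).$$
We have $\mathbb Ec_i\ge2$, and $|\langle v,x-z\rangle|\le\frac12\|x-z\|_1$ on $\mathcal X$. So $F(x)\ge\frac1{16}\|x-z\|_1$ on $\mathcal X$, while $F(z)=0$. It follows that $\|\tilde x-z\|_1\le16\varepsilon$.

The linear term of $f_i$ is the same at all vertices. Hence (11) with $N=T$ gives

$$\tfrac18\overline{\mathbb E}\|x_i^t-z\|_1+\overline{\mathbb E}\,r_i^t\le4\varepsilon+\tfrac38\langle v,\tilde x-z\rangle\le7\varepsilon .\tag{19}$$

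Now apply (11) for any $N\le T$, using $f_i(x)-f_i(z)\ge-\|x-z\|_1$ and (19). This gives $\mathbb E\|\nu_i^N\|_2^2\lesssim\tau\varepsilon T$.

*Step 2: a scalar heat equation.* Put
$$\vartheta_i^t=\vartheta(x_i^t),\quad \hat g_i^t=\langle g_i^t,u\rangle,\quad \hat\nu_i^t=\langle\nu_i^t,u\rangle,\quad e_i^t=\langle q_i^t+p_i^{t-1},u\rangle .$$
By (10),
$$\vartheta^t=P\vartheta^{t-1}-L\hat\nu^{t-1}-\hat g^t-e^t .$$
The three source terms are bounded as follows.

- We have $|\hat g_i^t|\le2$ everywhere, and $\hat g_i^t\le-1/8$ where $h_i>0$.
- Step 1 and $\|u\|_2^2\le6/n$ give $\mathbb E(\hat\nu_i^t)^2\lesssim\kappa\varepsilon$ for every $t\le T$.
- Since $z\pm u/8\in\mathcal X$, every $q\in N_{\mathcal X}(x)$ satisfies $|\langle q,u\rangle|\le8\langle q,x-z\rangle$. So (19) gives $\overline{\mathbb E}|e_i^t|\lesssim\varepsilon$.

Define $\zeta^0=0$ and $\zeta^t=P\zeta^{t-1}+L\hat\nu^{t-1}$. On an eigenvector of $L$ with eigenvalue $\lambda$, this recursion is convolution in time with $(\lambda(1-\lambda)^j)_{j\ge0}$, which has $\ell_1$ norm at most $1$. By Young's inequality,
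$$\overline{\mathbb E}(\zeta_i^t)^2\lesssim\kappa\varepsilon.$$
The sum $\omega^t=\vartheta^t+\zeta^t$ satisfies
$$\omega^t=P\omega^{t-1}-\hat g^t-e^t,\qquad \omega^0=\vartheta(o)\mathbf 1_m .$$

*Step 3: clipping.* The gradient of $\phi$ may be unbounded, so we clip $\omega$, using a discrete form of Kato's inequality [15].

If $|\omega_i^t|>2a$, then $|\vartheta_i^t|>a$ or $|\zeta_i^t|>a$. By (17), (19), Markov's inequality and $\kappa\le a^2$, this happens for a fraction $O(D\varepsilon)$ of the pairs $(i,t)$.

Let $s^t=(\omega^t-2a)_+$ and $\Delta^t=s^t-Ps^{t-1}$. If $\omega_i^t\le2a$, then $\Delta_i^t\le0$. Otherwise,
$$\Delta_i^t\le\omega_i^t-(P\omega^{t-1})_i\le2+|e_i^t|.$$
Hence $\overline{\mathbb E}(\Delta_i^t)_+\lesssim D\varepsilon$. Since $s^0=0$, we also have $\sum_t\mathbb E\Delta_i^t=\mathbb Es_i^T\ge0$. Therefore
$$\overline{\mathbb E}|\Delta_i^t|\le2\,\overline{\mathbb E}(\Delta_i^t)_+\lesssim D\varepsilon.$$
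The same argument applies to $-\omega$.

Let $\chi^t$ be $\omega^t$ clipped to $[-2a,2a]$. We have shown that
$$-\hat g^t=\chi^t-\chi^{t-1}+L\chi^{t-1}+\tilde e^t,\qquad\text{where }\ \overline{\mathbb E}|\tilde e_i^t|\lesssim D\varepsilon .$$

*Step 4: testing against $h$.* Multiply the last equation by $h$ and average over $i$ and $t$. Since $L\chi^0=0$,
$$\tfrac18\mathbb Eh_i\le\frac{4a}T\mathbb Eh_i+\overline{\mathbb E}\,|(Lh)_i|\,|\chi_i^t|+CD\varepsilon\|h\|_\infty .$$
The first term on the right is at most $\frac1{16}\mathbb Eh_i$. By (17),
$$|\chi_i^t|\le2Da\|x_i^t-z\|_1+|\zeta_i^t|.$$
Now (19) and the Cauchy–Schwarz inequality give (18).

*Step 5: the bound on $\Gamma$.* Let $b=\kappa/a\le a$, and put
$$A=(I+aL)^{-1}(I+bL)^{-1}-\Pi.$$
Choose a sign vector $\xi$ maximizing $Q=[\xi]_A$. Since $(1+a\lambda)(1+b\lambda)\le2(1+a\lambda+\kappa\lambda^2)$, we have $Q\ge\Gamma(a,\kappa)/2$.

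Apply (18) to $h=A\xi$, which has mean zero. Both resolvents are stochastic, and $aL(I+aL)^{-1}=I-(I+aL)^{-1}$. Hence $\|h\|_\infty\le2$ and $a\|Lh\|_\infty\le2$. Also $\kappa L^2A^2\preceq A$, so $\kappa[h]_{L^2}\le Q$. Finally, $\mathbb E|h_i|\ge Q$.

Thus $Q\lesssim D\varepsilon+\sqrt{\varepsilon Q}$, which gives $Q\lesssim D\varepsilon$. ∎

### D. Theorem 1

*Upper bound.* By (3) and $\tau\le\alpha+\beta$,
$$B_\phi(y,x)-\frac\tau2\|y-x\|_2^2\ge\frac\alpha2\|\sqrt y-\sqrt x\|_2^2.$$
So (4) gives $d^t\ge\frac\alpha2[\sqrt{x^t}]_L$. The map $x\mapsto[\sqrt x]_L$ is convex, because $(\sqrt s-\sqrt{s'})^2$ is jointly convex.

Let $z$ tend to a minimizer of $F$ in (11), with $N=T$. Jensen's inequality gives
$$\mathbb Ef_i(\bar x_i)-F^\star+\frac\alpha2[\sqrt{\bar x}]_L+\frac{\tau T}2[\bar x]_{L^2}\le\frac{\alpha\ln n+\beta}T .$$
By convexity and the Lipschitz bound,
$$F(\tilde x)\le\mathbb EF(\bar x_i)\le\mathbb Ef_i(\bar x_i)+\frac1{m^2}\sum_{i,j}\|\bar x_i-\bar x_j\|_1 .$$
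Apply Lemma 1 with $a=\alpha$ and $\kappa=\tau T/n$. Since the error never exceeds $2$, this proves the upper bound for both error measures.

*Lower bound.* It suffices to treat $F(\tilde x)$, the smaller measure. Take any $\varepsilon>E_T$. The right side of (12) is at most $2$, so we may assume that $\varepsilon$ is below a small absolute constant. Lemma 5 and $\beta\le\tau$ give $(\alpha\ln n+\beta)/T\lesssim\varepsilon$.

Put $\kappa=\tau T/n$ and $a=\alpha+\sqrt\kappa>0$. Lemma 5 also gives $a\le T/64$ and $\beta\le\tau\le T$, so $\beta/n\le\sqrt\kappa$.

Take $z=o$ in the symmetric case. For $|s|\le1/6$,
$$|\vartheta(o+su)|=\Big|\alpha\ln\frac{1+ns/k}{1-ns/(n-k)}+\beta s\|u\|_2^2\Big|\le\Big(12\alpha+\frac{6\beta}n\Big)|s|\le6a\|su\|_1 .$$
For $|s|>1/6$ we have $a\le3a\|su\|_1$. Hence $o$ is $(a,6)$-regular. Lemma 7 and (8) give $\Gamma(\alpha,\kappa)\lesssim\varepsilon$. ∎

### E. Theorem 2

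(a) Since $\Gamma\le1$, we may assume that $\varepsilon$ is below a small absolute constant. Take $D$ from Lemma 6 in the symmetric case, and put
$$\kappa=64\varepsilon T^2/n,\qquad a=D\varepsilon T+\sqrt\kappa\le T/64.$$
Lemmas 5 and 6 verify the hypotheses of Lemma 7, so $\Gamma(a,\kappa)\lesssim\varepsilon$. Now (8) gives (13).

(b) Let $c$ exceed the left side of (14). For infinitely many $T$, some admissible pair has $E_T\le\varepsilon=c/T$. Put $\kappa=64cT/n$ and $a=\sqrt\kappa$, and take $D=D(n)$ from Lemma 6 in the general case. For large $T$, we have $Dc\le a\le T/64$, so Lemmas 5–7 apply.

Let $\xi$ attain the maximum defining $K$, and put $h=(L^\dagger)^2\xi$. This vector does not depend on $T$. It has mean zero and satisfies $\mathbb E|h_i|\ge K^2=[h]_{L^2}$. The first term on the right of (18) tends to zero as $T\to\infty$. What remains is $K^2\lesssim cK/\sqrt n$, that is, $c\gtrsim\sqrt n\,K$. ∎

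### F. Corollary 1

For the upper bounds, use (12) and $\Gamma(a,\kappa)\le K^2/\kappa$. Take $\beta=\tau=K\sqrt n$ for PDMM, and $\alpha=\tau=K\sqrt{n/\ln n}$ for the entropic method.

The lower bound for PDMM is (14). Suppose that the entropic method has $E_T\le c/T$ for infinitely many $T$. For large $T$, Lemma 5 gives $\tau\le\alpha\le\alpha_0=8c/\ln n$. By (12),
$$c\gtrsim T\,\Gamma(\alpha_0,\alpha_0T/n)\longrightarrow nK^2/\alpha_0 .$$
Hence $c\gtrsim\sqrt{n\ln n}\,K$. ∎

### G. Corollary 2

Put $R=\varepsilon T$ and $\kappa=\varepsilon T^2/n$, so that $\Gamma(R,\kappa)\lesssim\varepsilon$ by (13). In each case, let $T'$ be the stated number of iterations. The parameters below make the first term of (12) at most $\varepsilon$, so it remains to bound the second.

1. Take $\alpha=\tau=R$. The second term is at most $\Gamma(R,\kappa)$.

2. Take $\beta=\tau=\varepsilon T'$. Then $\kappa'=\tau T'/n\ge\max\{\kappa,R^2\}$, so $1+R\lambda+\kappa\lambda^2\le2(1+\kappa'\lambda^2)$. Hence $\Gamma(0,\kappa')\le2\Gamma(R,\kappa)$.

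3. Take $\alpha=\max\{R,T/\sqrt n\}$, so that $\kappa\le\varepsilon\alpha^2$. For each $\lambda\ge0$, either $\alpha\lambda\ge1/\varepsilon$ or $\kappa\lambda^2\le\alpha\lambda$. In both cases,
$$\frac1{1+\alpha\lambda}\le\varepsilon+\frac2{1+R\lambda+\kappa\lambda^2}.$$
Hence $\Gamma(\alpha,0)\le\varepsilon+2\Gamma(R,\kappa)$.

For the last claim, use PDMM if $\varepsilon\le((\ln n)/n)^{2/3}$, and the multiplier-free method otherwise. ∎
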